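# When Is a Random Walk on a Hypergraph a Random Walk on a Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge-dependent vertex weights allow a random walk on a hypergraph to behave unlike any random walk on an undirected graph. Several conditions on these weights are known to force equivalence to a graph walk, but their converse has remained open. In this paper, we prove a dichotomy. Either the vertex weights satisfy an explicit factorization, and equivalence holds for all hyperedge weights, or there is a hyperedge for which at most one weight gives equivalence, whatever the other weights are. We also prove a sharp quantitative form. If the vertex weights are at distance $\Delta$ from factorizing, then the worst-case distance to a graph walk lies between $\Delta/3$ and $\Delta$, and both constants are optimal. For fixed hyperedge weights, we parametrize all vertex weights that give a graph walk and compute their codimension, which proves an empirical observation of Chitra and Raphael. Finally, we show that equivalence for all hyperedge weights can be tested with linearly many operations, while equivalence for some hyperedge weights is NP-hard to decide.

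## 1 Introduction

Many datasets record interactions among groups, such as the authors of a paper or the words in a document. A hypergraph stores each group as a hyperedge, and random walks on the hypergraph are a standard tool for ranking and clustering its vertices [3, 4, 7, 16]. If such a walk is also the random walk on a weighted undirected graph, then an algorithm that sees only the walk cannot tell the hypergraph from the graph. It is therefore important to know when this happens.

Agarwal et al. [1] showed that several hypergraph Laplacians reduce to graph Laplacians. Chitra and Raphael [3] studied the question through random walks. In their model, a vertex $v$ has a weight $\gamma_e(v)$ in each hyperedge $e$ that contains it. Their main theorem states that if $\gamma_e(v)$ does not depend on $e$, then the walk is equivalent to a walk on the clique graph. They also gave an example where equivalence fails, and reported that failure is typical in simulations. They left open how to formalize this observation, and asked how close a hypergraph walk is to a graph walk in general.

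The strongest subsequent result known to us is due to Zhang et al. [15]. They add a second family of vertex weights, used when the walker chooses a hyperedge. From an implicit equation for equivalence they derive two sufficient conditions: both families are edge-independent, or the two families are proportional. They leave the remaining cases open. On the question of closeness, Hayashi et al. [7] showed that the symmetrized Laplacian used in [3] is always exactly a graph Laplacian, so it does not measure the distance between the walks themselves. Equivalence to a walk on a *directed* graph always holds [11], and is not our subject.

In this paper, we settle the equivalence problem in the two-family model, which contains the model of [3]. Our main theorem shows that one condition on the vertex weights, called *balance*, is necessary and sufficient for equivalence to hold for all hyperedge weights. Without balance, any equivalence is destroyed by every change to the weight of one fixed hyperedge. We then describe these accidental equivalences exactly, and prove that the dichotomy is stable with optimal constants. The dichotomy and the stability bounds also hold for non-lazy walks, for which [3] proved equivalence only when all vertex weights equal $1$.

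Section 2 fixes notation. Section 3 contains the results on exact equivalence, and Section 4 those on approximate equivalence. Section 5 treats computational complexity, and Section 6 gives two examples. The proofs, together with the results on non-lazy walks, are in the appendices.

## 2 Hypergraphs, Random Walks, and Reversibility

Let $V$ be a set of $n\ge2$ vertices, and let $E\subset 2^V$ be a set of nonempty hyperedges. As in [3], different hyperedges are different subsets of $V$. We write $E(v)$ for the hyperedges containing $v$, and $E(u,v)$ for those containing both $u$ and $v$. The *clique graph* $G^H$ joins $u$ and $v$ when $E(u,v)\neq\emptyset$. It may carry loops, and we assume that it is connected. The *incidence graph* is the bipartite graph on $V\cup E$ that joins $v$ to $e$ when $v\in e$.

**Definition 2.1.** A *weighted hypergraph* $H=(V,E,\omega,\alpha,\gamma)$ has a weight $\omega(e)>0$ for each hyperedge, and two vertex weights $\alpha_e(v),\gamma_e(v)>0$ for each $v\in e$. Put
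$$d(u)=\sum_{e\in E(u)}\omega(e)\alpha_e(u),\qquad \delta(e)=\sum_{v\in e}\gamma_e(v).$$
From $u$, the *random walk on $H$* chooses $e\in E(u)$ with probability $\omega(e)\alpha_e(u)/d(u)$, and then moves to $v\in e$ with probability $\gamma_e(v)/\delta(e)$. Its transition probabilities are
$$p_{u,v}=\frac{M_{u,v}}{d(u)},\qquad M_{u,v}=\sum_{e\in E(u,v)}\frac{\omega(e)\alpha_e(u)\gamma_e(v)}{\delta(e)}.\tag{1}$$

The walk of [3] is the case $\alpha\equiv1$. The walk of [15], with positive weights, is the general case after its degree-dependent factor is absorbed into $\omega$. All of our examples and hardness instances have $\alpha\equiv1$.

Two Markov chains are *equivalent* if their transition matrices are equal. We use the standard fact [9, Chapter 1] that the following conditions on the walk (1) imply each other.

1. It is equivalent to the random walk on some weighted undirected graph, which is then a weighting of $G^H$.
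2. It is *reversible*: there are $b_v>0$ such that
$$b_uM_{u,v}=b_vM_{v,u}\quad\text{for all }u\ne v.\tag{2}$$
3. It satisfies *Kolmogorov's criterion*: around every cycle of $G^H$, the product of the $M_{u,v}$ is the same in both directions.

When (2) holds, $b_v$ is proportional to $\pi_v/d(v)$, where $\pi$ is the stationary distribution.

## 3 Equivalence to Random Walks on Graphs

### 3.1 Fixed Vertex Weights

Write $r_e(v)=\gamma_e(v)/\alpha_e(v)$.

**Definition 3.1.** The vertex weights are *balanced* if there are $a_e,b_v>0$ such that $r_e(v)=a_eb_v$ whenever $v\in e$.

The term is borrowed from gain graphs [14]. For $\alpha\equiv1$, it means that $\gamma$ becomes edge-independent after rescaling within each hyperedge. Our main theorem is the following.

**Theorem 3.1.** *Fix $V,E,\alpha,\gamma$.*

*(a) If the vertex weights are balanced, then for every $\omega$ the random walk on $H$ is equivalent to the random walk on $G^H$ with weights*
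$$w_{u,v}=\sum_{e\in E(u,v)}\frac{\omega(e)\gamma_e(u)\gamma_e(v)}{a_e\,\delta(e)}.$$

*(b) If they are not balanced, then there is a hyperedge $f$ with the following property. For every choice of the weights $\omega(e)$, $e\ne f$, at most one value of $\omega(f)$ makes the random walk on $H$ equivalent to a random walk on a graph.*

Part (a) contains the equivalence theorem of [3] and both conditions of [15]. It is the easy direction, and is familiar in statistics. Balance is the Arnold–Press criterion for two conditional distributions to be compatible [2], and the marginal chain of a two-component Gibbs sampler is reversible [10].

The new statement is (b). The walk records only vertices, so violations of balance in overlapping hyperedges can cancel. Part (b) says that this cancellation is always fragile. If the vertex weights are unbalanced, the $\omega$ that give a graph walk form a Lebesgue null set. If the $\omega(e)$ are independent and uniform on $\{1,\dots,L\}$, a graph walk occurs with probability at most $1/L$, regardless of the size of $H$. Section 6.1 shows that this bound is attained.

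In Appendix E, we obtain the same dichotomy for the non-lazy walk of [3]. There, the quantity that must factorize is $\gamma_e(v)(\delta(e)-\gamma_e(v))$.

### 3.2 Fixed Hyperedge Weights

Next, we fix $\omega$ and find all $\gamma$ that give a graph walk, including the accidental ones. Rescaling $\gamma_e$ does not change the walk, so we work in
$$\mathcal S=\{\gamma>0:\ \delta(e)=1\text{ for all }e\},$$
which has dimension $N=\sum_e(|e|-1)$. Let $\beta=N-n+1$. This is the number of independent cycles of the incidence graph.

Let $Y$ be the $N$-dimensional space of families $y=(y_e)_{e\in E}$, where $y_e$ is a real function on $e$ taken modulo constants. Let $Y_0\subset Y$ be the subspace defined by
$$\sum_{e\in E(u,v)}\alpha_e(u)\alpha_e(v)\big(y_e(v)-y_e(u)\big)=0\quad\text{for all }u\neq v,\tag{3}$$
and put $\nu=\dim Y_0$. The number $\nu$ does not depend on $\omega$ or $\gamma$.

**Theorem 3.2.** *Fix $V,E,\omega,\alpha$, and let $\mathcal R$ be the set of $\gamma\in\mathcal S$ whose random walk is equivalent to a random walk on a graph.*

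*(a) The elements of $\mathcal R$ are exactly the positive families*
$$\gamma_e(v)=\frac{\alpha_e(v)\,b_v\,y_e(v)}{\omega(e)},\tag{4}$$
*where $b$ is a positive probability vector, $y\in Y_0$, and the additive constant in $y_e$ is fixed by $\delta(e)=1$. The pair $(b,y)$ is unique, and the weights are balanced if and only if $y=0$.*

*(b) $\mathcal R$ is a smooth submanifold of $\mathcal S$ of codimension $\beta-\nu$. It contains unbalanced weights if and only if $\nu>0$.*

*(c) If the incidence graph is a tree, then $\mathcal R=\mathcal S$. Otherwise $\beta-\nu\ge1$, and $\mathcal R$ has measure zero.*

Part (c) proves the observation from [3] that most edge-dependent weights give irreversible walks, and identifies all exceptional hypergraphs. The reversible chains on a given graph are known to form a manifold [13]. The issue here is how that set meets the walks of one hypergraph.

Part (b) decides when a single choice of $\omega$ already forces balance. For example, (3) gives $\nu=0$ if any two hyperedges share at most one vertex, or if every hyperedge has a vertex that lies in no other hyperedge. In contrast, $\nu>0$ whenever $N$ exceeds the number of adjacent pairs of distinct vertices.

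## 4 Approximating a Hypergraph Walk with a Graph Walk

We now turn to the question of closeness, and compare transition probabilities directly.

**Definition 4.1.** The *irreversibility* $\iota(H)$ is the least $\epsilon\ge0$ for which some weighting of $G^H$ has transition probabilities $q$ with
$$\exp(-\epsilon)\,p_{u,v}\le q_{u,v}\le p_{u,v}\quad\text{for all }u\ne v.$$
The *imbalance* $\Delta$ is the least $\epsilon\ge0$ for which there are $a_e,b_v>0$ with
$$a_eb_v\le r_e(v)\le\exp(\epsilon)\,a_eb_v\quad\text{whenever }v\in e.$$

Thus $\iota(H)\le\epsilon$ means that the walk becomes a graph walk if each move is rejected with a suitable probability of at most $1-\exp(-\epsilon)$. Equivalence is the case $\iota(H)=0$, and balance is the case $\Delta=0$. Appendix C shows that both minima exist and are maximum cycle means, so both can be computed by Karp's algorithm [8].

**Theorem 4.1.** *For all $V,E,\alpha,\gamma$,*
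$$\frac{\Delta}{3}\ \le\ \sup_{\omega}\ \iota(H)\ \le\ \Delta.\tag{5}$$
*Neither constant can be improved, even for $\alpha\equiv1$.*

The bounds do not depend on the number of vertices, the sizes of the hyperedges, or how the hyperedges overlap. The main content is the lower bound, which says that cancellation can hide at most two thirds of the imbalance from the best choice of $\omega$.

For comparison, [3] bounds the ratio of two Laplacian eigenvalues by $c(H)=\max_v\max_{e,f\in E(v)}\gamma_e(v)/\gamma_f(v)$, computed after a particular rescaling of $\gamma$. Taking $a_e=1$ and $b_v=\min_{e\in E(v)}\gamma_e(v)$ shows that $\exp(\Delta)\le c(H)$ under every rescaling. The two results control different quantities: (5) concerns single steps, and makes no claim about eigenvalues or stationary distributions.

## 5 Complexity of Deciding Equivalence

Theorem 3.1 leaves a null set of exceptional $\omega$ for unbalanced weights. One might hope for an equally simple criterion for this set to be nonempty. No efficient criterion exists unless $\mathrm P=\mathrm{NP}$.

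**Theorem 5.1.** *Let $V,E$ and rational weights $\alpha,\gamma$ be given.*

*(a) Whether the walk is equivalent to a graph walk for every $\omega$ can be decided with $O(\sum_e|e|)$ arithmetic operations.*

*(b) Deciding whether it is equivalent to a graph walk for some $\omega$ is NP-hard, even when $\alpha\equiv1$ and $1\le\gamma_e(v)\le50$.*

## 6 Examples

### 6.1 An Accidental Equivalence

Take the hyperedges $f_1=\{1,3\}$, $f_2=\{2,3\}$ and $e=\{1,2,3\}$. Let $\gamma_e(3)=2$, and let all other vertex weights be $1$. These weights are unbalanced, since $f_1$ requires $b_3=b_1$ and $e$ requires $b_3=2b_1$. With $s_i=\omega(f_i)/2$ and $t=\omega(e)/4$, Kolmogorov's criterion reads
$$(s_2+2t)(s_1+t)=(s_1+2t)(s_2+t).$$
So the walk is a graph walk exactly when $\omega(f_1)=\omega(f_2)$. Hence "at most one value" in Theorem 3.1(b) cannot be replaced by "no value", and the probability $1/L$ is attained.

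### 6.2 Co-authorship Networks

In [3], first and last authors of a paper receive weight $2$, and middle authors receive weight $1$. Consider the walk without restart on a connected network with these weights and distinct author sets. Here $\Delta\le\log2$. So for all hyperedge weights, some graph walk matches the probability of every move between distinct authors within a factor of $2$.

Suppose also that two authors share two papers, and that the ratio of their weights differs between these papers. Then the weights are unbalanced, and exact equivalence fails for almost all $\omega$, whatever the rest of the network looks like.

## 7 Conclusion

We have shown that balance is the only condition on the vertex weights that makes a hypergraph walk a graph walk for more than a null set of hyperedge weights. The distance from balance determines the worst-case irreversibility within an optimal factor of $3$. The remaining equivalences have an explicit parametrization, although deciding whether given vertex weights admit one is NP-hard.

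Two questions remain. Our proof of the lower bound in (5) uses hyperedge weights of very different sizes, and it would be useful to know the best bound when their ratios are restricted. It would also be interesting to find conditions under which small imbalance lets one transfer mixing time bounds from the graph to the hypergraph.

## A Proof of Theorem 3.1

We begin with an averaging identity.

**Lemma A.1.** *For adjacent $u\ne v$,*
$$\frac{M_{u,v}}{M_{v,u}}=\frac{\sum_{e\in E(u,v)}\omega(e)\,\kappa_e\,\dfrac{r_e(v)}{r_e(u)}}{\sum_{e\in E(u,v)}\omega(e)\,\kappa_e},\qquad \kappa_e=\frac{\alpha_e(v)\gamma_e(u)}{\delta(e)}>0.$$

*Proof.* The denominator is $M_{v,u}$ by (1). Since $\kappa_e\,r_e(v)/r_e(u)=\alpha_e(u)\gamma_e(v)/\delta(e)$, the numerator is $M_{u,v}$. ∎

*Proof of Theorem 3.1.* (a) Balance gives $b_u\alpha_e(u)=\gamma_e(u)/a_e$. Hence $w_{u,v}=b_uM_{u,v}$ for all $u,v$, including $u=v$. These weights are symmetric and $\sum_vw_{u,v}=b_ud(u)$, so their random walk is (1).

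(b) First suppose that for every adjacent pair $u\ne v$, the ratio $r_e(v)/r_e(u)$ is the same for all $e\in E(u,v)$. If (2) held for some $\omega$, Lemma A.1 would give $r_e(v)/r_e(u)=b_v/b_u$ for all $u,v\in e$. This is balance, contrary to hypothesis. So no $\omega$ gives a graph walk, and any $f$ will do.

Otherwise, fix a pair $u,v$ for which these ratios are not all equal. Choose one hyperedge of $E(u,v)$ with the largest ratio and one with the smallest. They are different sets, so we can name them $f$ and $f'$ in such a way that some vertex $z$ lies in $f'\setminus f$. The vertices $u,v,z$ are distinct and lie in $f'$. Kolmogorov's criterion for this triangle requires
$$\frac{M_{u,v}}{M_{v,u}}=\frac{M_{u,z}M_{z,v}}{M_{v,z}M_{z,u}}.\tag{6}$$

Fix all hyperedge weights except $t=\omega(f)$. Since $z\notin f$, the right side of (6) does not depend on $t$. By Lemma A.1, the left side is
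$$\frac{BR'+t\kappa_fR}{B+t\kappa_f},$$
where $B>0$, $R=r_f(v)/r_f(u)$, and $R'$ is an average, with positive coefficients, of the ratios over $E(u,v)\setminus\{f\}$. All of these ratios lie weakly on one side of $R$, and that of $f'$ differs from $R$. Thus $R'\ne R$. The left side is therefore strictly monotone in $t$, and (6) holds for at most one $t$. ∎

## B Proof of Theorem 3.2

Let $\mathcal A$ be the affine space of real families $\gamma$ with $\delta(e)=1$ for all $e$. Let $\mathcal B$ be the set of positive probability vectors on $V$. For $b\in\mathcal B$, define $\Lambda_b:\mathcal A\to Y$ by
$$(\Lambda_b\gamma)_e(v)=\frac{\omega(e)\gamma_e(v)}{\alpha_e(v)b_v}.$$
Exactly one choice of additive constants makes (4) lie in $\mathcal A$. So $\Lambda_b$ is an affine bijection, and its inverse (4) is smooth in $(b,y)$.

*Proof of Theorem 3.2.* (a) For $\gamma\in\mathcal S$ and $y=\Lambda_b\gamma$, substitution in (1) gives
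$$b_uM_{u,v}-b_vM_{v,u}=b_ub_v\sum_{e\in E(u,v)}\alpha_e(u)\alpha_e(v)\big(y_e(v)-y_e(u)\big).$$
Thus (2) holds with this $b$ if and only if $y\in Y_0$. In that case $b$ must equal $b(\gamma)$, the normalization of $(\pi_v/d(v))_v$, which proves uniqueness. The weights are balanced exactly when $\Lambda_b\gamma=0$ for some $b$.

(b) Let $U$ be the set of $(b,y)\in\mathcal B\times Y_0$ for which $\Phi(b,y)=\Lambda_b^{-1}y$ is positive. It is open and contains $\mathcal B\times\{0\}$. By (a), $\Phi$ maps $U$ bijectively onto $\mathcal R$.

The stationary distribution of an irreducible chain depends smoothly on its transition matrix. Let $Q:Y\to Y_0$ be a linear projection. Then
$$\gamma\mapsto\big(b(\gamma),\,Q\Lambda_{b(\gamma)}\gamma\big)$$
is smooth on all of $\mathcal S$, and is a left inverse of $\Phi$. Hence $\Phi$ is an embedding. Its image has dimension $n-1+\nu$, and so has codimension $\beta-\nu$. The set $U$ contains a point with $y\neq0$ if and only if $\nu>0$.

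(c) By (b), $0\le\nu\le\beta$. Suppose that $\nu=\beta$. Then $\mathcal R$ is a nonempty open subset of $\mathcal A$. Kolmogorov's identities are polynomial in $\gamma$ on $\mathcal A$, so they hold identically, and $\mathcal R=\mathcal S$. This covers the case of a tree, where $\beta=0$.

Since $\nu$ and $\beta$ do not depend on $\omega$, the assumption $\nu=\beta$ gives $\mathcal R=\mathcal S$ for every $\omega$. By Theorem 3.1(b), every $\gamma$ is then balanced. By (b), $\nu=0$, and so $\beta=0$. Therefore $\beta>0$ implies $\beta-\nu\ge1$. ∎

## C Proof of Theorem 4.1

We first express both quantities as cycle means. In a directed multigraph with real arc lengths, the *mean* of a directed cycle is its total length divided by its number of arcs. Cycles have no repeated vertices. The first lemma is standard.

**Lemma C.1.** *Let $\mu$ be the maximum cycle mean of a finite directed multigraph that has a cycle. Then $\mu$ is the least $\epsilon$ for which some function $\phi$ satisfies $\ell+\phi(u)-\phi(v)\le\epsilon$ for every arc $u\to v$, where $\ell$ is the length of the arc.*

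*Proof.* Summing around a cycle gives $\epsilon\ge\mu$. For the converse, subtract $\mu$ from every length, so that no cycle has positive length. Let $\phi(v)$ be the greatest length of a possibly empty walk ending at $v$. Then $\phi(v)\ge\phi(u)+\ell-\mu$. ∎

Put $g_e=\log r_e$. Let $D$ be the multigraph that has, for each hyperedge $e$ and each ordered pair of distinct $u,v\in e$, an arc $u\to v$ of length $g_e(v)-g_e(u)$. Let $D_\omega$ have, for each ordered pair of distinct adjacent vertices, one arc $u\to v$ of length
$$\theta(u,v)=\log(M_{u,v}/M_{v,u}).$$

**Lemma C.2.** *The maximum cycle mean of $D$ is $\Delta$, and that of $D_\omega$ is $\iota(H)$.*

*Proof.* For $b=\exp\phi$, numbers $a_e$ as in Definition 4.1 exist if and only if $g_e-\phi$ varies by at most $\epsilon$ on each $e$. So the first claim is Lemma C.1.

Let $\mu$ be the maximum cycle mean of $D_\omega$. Cycles with two arcs have length $0$, so $\mu\ge0$. Let $q$ and $\epsilon$ be as in Definition 4.1. Since $q$ is reversible, on a cycle with $k$ arcs we have
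$$\prod p_{u,v}\le\exp(k\epsilon)\prod q_{u,v}=\exp(k\epsilon)\prod q_{v,u}\le\exp(k\epsilon)\prod p_{v,u}.$$
The factors $d(u)$ cancel, so $\mu\le\epsilon$.

Conversely, Lemma C.1 gives $b>0$ with $b_uM_{u,v}\le\exp(\mu)\,b_vM_{v,u}$ for all $u\neq v$. Following the Metropolis–Hastings rule [6], set
$$w_{u,v}=\min(b_uM_{u,v},\,b_vM_{v,u})\quad(u\ne v),\qquad w_{u,u}=b_ud(u)-\sum_{v\ne u}w_{u,v}\ge0.$$
The walk on this graph has $q_{u,v}=w_{u,v}/(b_ud(u))$. For $u\ne v$, this lies between $\exp(-\mu)p_{u,v}$ and $p_{u,v}$. ∎

A cycle of $D$ need not be realizable in $D_\omega$, because several of its hyperedges may contain the same consecutive pair of vertices. The next lemma finds a cycle in which this overlap is controlled.

**Lemma C.3.** *For some $k\ge2$, $D$ has a cycle with $k$ arcs and total length at least $(k-1)\Delta$, such that the hyperedge of each arc contains exactly two vertices of the cycle.*

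*Proof.* Choose $a,b$ attaining $\Delta$, and put $h_e(v)=g_e(v)-\log a_e-\log b_v\in[0,\Delta]$. Replacing $g$ by $h$ preserves the total length of every cycle, so we measure lengths with $h$.

Take a cycle of mean $\Delta$, and extend it periodically to arcs $v_{i-1}\to v_i$ with hyperedges $e_i$, for $i\in\mathbb Z$. No arc is longer than $\Delta$, so each of these arcs has length exactly $\Delta$. Hence
$$h_{e_i}(v_{i-1})=0,\qquad h_{e_i}(v_i)=\Delta.$$

Call $(i,j)$ a *chord* of the integer interval $[s,t]$ if
$$s<i\le t,\qquad s\le j\le t,\qquad j\notin\{i-1,i\},\qquad v_j\in e_i.$$
In an interval without chords the vertices are distinct. Indeed, if $v_i=v_j$ with $i<j$, then $j\ne i+1$ because $D$ has no loops, and so $(i+1,j)$ is a chord.

By periodicity, some interval has a chord. Take a shortest one, and shift indices so that it is $[0,k]$. Then $k\ge2$. A chord $(i,j)$ is also a chord of $[i-1,j]$ if $j>i$, and of $[j,i]$ if $j<i-1$. By minimality, the only possible chords of $[0,k]$ are $(1,k)$ and $(k,0)$.

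If $(1,k)$ is a chord, follow $v_1\to\dots\to v_k$ and return to $v_1$ through $e_1$. The last arc has length $\Delta-h_{e_1}(v_k)\ge0$.

If $(k,0)$ is a chord, follow $v_0\to\dots\to v_{k-1}$ and return to $v_0$ through $e_k$. The last arc has length $h_{e_k}(v_0)\ge0$.

In both cases the vertices are distinct, and the other $k-1$ arcs have length $\Delta$. Since $[0,k]$ has no other chords, each hyperedge used contains exactly two vertices of the new cycle. ∎

*Proof of Theorem 4.1.*

**Upper bound.** By Lemma A.1, $\theta(u,v)$ is at most the length of the longest arc $u\to v$ in $D$. Lemma C.2 then gives $\iota(H)\le\Delta$ for every $\omega$.

**Lower bound.** Assume $\Delta>0$, and take the cycle of Lemma C.3.

Suppose that $k\ge3$. Each consecutive pair of vertices lies in exactly one of the $k$ hyperedges of the cycle. Give these hyperedges weight $1$, and give all others weight $\eta$. As $\eta\to0$, Lemma A.1 shows that $\theta$ on each pair tends to the length of the corresponding arc of $D$. Hence $\sup_\omega\iota(H)\ge(k-1)\Delta/k\ge2\Delta/3$.

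Suppose that $k=2$. The cycle consists of an arc $u\to v$ through $f$ and an arc $v\to u$ through $e$. Its length is positive, so $e\ne f$. Exchanging the two arcs if necessary, we may choose $z\in e\setminus f$. Set $\omega(f)=1$ and $\omega(e)=\eta$, and give all other hyperedges weight $\eta^2$. As $\eta\to0$,
$$\theta(u,v)\to g_f(v)-g_f(u),\qquad\theta(v,z)\to g_e(z)-g_e(v),\qquad\theta(z,u)\to g_e(u)-g_e(z).$$
These limits sum to the length of the two-arc cycle, which is at least $\Delta$. Hence $\sup_\omega\iota(H)\ge\Delta/3$.

**The constant $1$ is optimal.** If any two hyperedges share at most one vertex, then $D_\omega=D$ and $\iota(H)=\Delta$. The triangle graph with one vertex weight equal to $2$ and all others equal to $1$ is such an example with $\Delta>0$.

**The constant $1/3$ is optimal.** Fix $m\ge3$ and $K>1$. Let $V=C\cup Z$, where $C=\{c_1,\dots,c_m\}$ and $Z=\{z_1,\dots,z_m\}$. The hyperedges are $e_j=V\setminus\{z_j\}$ for $1\le j\le m$. Define $\gamma_j$ on $V$ by $\gamma_j(c_i)=K$ for $i\ge j$, and $\gamma_j=1$ elsewhere. Let $\alpha\equiv1$, and let $\gamma_{e_j}$ be the restriction of $\gamma_j$ to $e_j$.

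For $2\le i\le m$, the arc $c_{i-1}\to c_i$ through $e_i$ has length $\log K$. The arc $c_m\to c_1$ through $e_1$ has length $0$. Thus
$$\Delta\ge(1-1/m)\log K.\tag{7}$$

Now let $\omega$ be arbitrary. Scale it so that the numbers $t_j=\omega(e_j)/\delta(e_j)$ sum to $1$, and put
$$\Gamma=\sum_it_i\gamma_i,\qquad\Gamma_j=\frac{1}{1-t_j}\sum_{i\ne j}t_i\gamma_i,\qquad\psi_j=\log\frac{\Gamma}{\Gamma_j}.$$
On $Z$ we have $\Gamma=\Gamma_j=1$ and $\psi_j=0$. For $c,c'\in C$ and $i\ne j$,
$$M_{c,c'}=\Gamma(c'),\qquad M_{c,z_j}=1-t_j,\qquad M_{z_j,c}=(1-t_j)\Gamma_j(c),\qquad M_{z_i,z_j}=1-t_i-t_j.$$
The lengths $\theta'(u,v)=\theta(u,v)+\log\Gamma(u)-\log\Gamma(v)$ have the same cycle sums as $\theta$. They vanish within $C$ and within $Z$, and $\theta'(c,z_j)=-\theta'(z_j,c)=\psi_j(c)$. So the total length of a cycle of $D_\omega$ is
$$\sum_{j:\ z_j\text{ on the cycle}}\big(\psi_j(z_j^-)-\psi_j(z_j^+)\big),\tag{8}$$
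where $z_j^-$ and $z_j^+$ are the predecessor and successor of $z_j$.

We bound each term. The function $\gamma_j/\gamma_i$ takes values either in $\{1,K\}$ or in $\{1/K,1\}$. Therefore $\gamma_j(u)\gamma_i(v)\le K\gamma_j(v)\gamma_i(u)$ for all $u,v$. Averaging over $i\neq j$ with coefficients $t_i/(1-t_j)$ shows that $s=\gamma_j/\Gamma_j$ satisfies $\max s\le Ks_0$, where $s_0=\min s$. Also $s_0\le1$, since $s=1$ on $Z$. As $\exp\psi_j=1-t_j+t_js$, we obtain
$$\max\psi_j-\min\psi_j\le\log\frac{1-t_j+t_jKs_0}{1-t_j+t_js_0}\le\frac{(K-1)t_js_0}{1-t_j+t_js_0}\le(K-1)t_j.$$

Hence (8) is at most $K-1$. Cycles with two arcs have length $0$, so $\iota(H)\le(K-1)/3$ for every $\omega$. Together with (7), this gives
$$\frac{\sup_\omega\iota(H)}{\Delta}\le\frac{K-1}{3(1-1/m)\log K}.$$
The right side tends to $1/3$ as $K\to1$ and $m\to\infty$. ∎

## D Proof of Theorem 5.1

For (b) we reduce from positive one-in-three satisfiability, which is NP-complete [12; 5, problem LO4]. Given three-element subsets of $\{1,\dots,m\}$, it asks for $\sigma\in\{0,1\}^m$ such that $\sigma_i+\sigma_j+\sigma_k=1$ for each given subset $\{i,j,k\}$.

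**Lemma D.1.** *It is NP-hard to decide whether a system of equations of the form $\ell_1\ell_3=\ell_2\ell_4$ has a positive solution, where the $\ell_i$ are linear forms in which every variable has a rational coefficient in $[1,7]$.*

*Proof.* Use variables $s_1,\dots,s_{2m}$ with mean $\mu$. Put $\lambda_i=s_i-s_{m+i}$ and $S=4\sum_js_j=8m\mu$. For each $i\le m$ and each given subset $\{i,j,k\}$, respectively, impose
$$(S+\lambda_i)^2=S\Big(S+\big(2+\tfrac1{8m}\big)\lambda_i\Big),\qquad(S+\lambda_i+\lambda_j+\lambda_k)\,S=(S+\mu)\,S.$$
All coefficients of the factors lie in $[1,7]$. For positive $s$, these equations say that $\lambda_i^2=\mu\lambda_i$ and $\lambda_i+\lambda_j+\lambda_k=\mu$. A positive solution thus gives the assignment $\sigma_i=\lambda_i/\mu$. Conversely, an assignment gives the solution $s_i=1+\sigma_i/2$, $s_{m+i}=1-\sigma_i/2$. ∎

*Proof of Theorem 5.1.* (a) By Theorem 3.1, it suffices to test balance. Set $b_v=1$ at one vertex, solve $r_e(v)=a_eb_v$ along a spanning tree of the incidence graph, and check the remaining incidences.

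(b) Let $\alpha\equiv1$, and write $t_e=\omega(e)/\delta(e)$ and $x_v=1/b_v$. By (2), some $\omega$ gives a graph walk if and only if there are positive $t,x$ with
$$\sum_{e\in E(u,v)}t_e\big(\gamma_e(v)x_v-\gamma_e(u)x_u\big)=0\quad\text{for all }u\ne v.\tag{9}$$
Given a nonempty system as in Lemma D.1, build a hypergraph as follows.

1. For each equation, create four vertices $c_1,\dots,c_4$, one for each form. Call the pairs $\{c_1,c_2\}$ and $\{c_3,c_4\}$ *tight*. Let $C$ be the set of these vertices over all equations.
2. For each variable $s_j$, create a vertex $z_j$ and a hyperedge $e_j=C\cup\{z_j\}$. The weight in $e_j$ of a vertex of $C$ is the coefficient of $s_j$ in its form. The weight of $z_j$ is $1$.
3. For each equation, join $c_2$ to $c_3$, and $c_4$ to $c_1$, by a path of two hyperedges of size two through a new vertex. All vertex weights on these paths are $1$.
4. For each non-tight pair $\{u,v\}$ contained in some $e_j$, fix an order of the pair and create a new vertex $u'$. Add the hyperedges $\{u,v\}$, $\{u',v\}$ and $\{u,u',v\}$, with vertex weights $(1,50)$, $(1,50)$ and $(50,50,1)$ in the order listed.

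This hypergraph is connected, has distinct hyperedges, and is built in polynomial time.

Suppose that (9) has a positive solution, and set $s_j=t_{e_j}$. The pairs on the paths of Step 3 lie in no other hyperedges, so $x_{c_2}=x_{c_3}$ and $x_{c_4}=x_{c_1}$. Tight pairs lie only in the $e_j$, so
$$\ell_1(s)x_{c_1}=\ell_2(s)x_{c_2},\qquad\ell_3(s)x_{c_3}=\ell_4(s)x_{c_4}.$$
Multiplying gives $\ell_1\ell_3=\ell_2\ell_4$.

Conversely, let $s$ be a positive solution of the system. Set $t_{e_j}=s_j$ and $x_{z_j}=1$. For each equation, set
$$x_{c_1}=x_{c_4}=1,\qquad x_{c_2}=x_{c_3}=\ell_1(s)/\ell_2(s)\in[1/7,7].$$
On each path of Step 3, make $x$ constant and set $t=1$. Then (9) holds on the tight pairs and on the paths.

For a pair $u,v$ from Step 4, set $x_{u'}=x_u$, which gives (9) for the pair $u,u'$. Both $A=50x_v-x_u$ and $B=50x_u-x_v$ are positive, since $x_u,x_v\in[1/7,7]$. Let $F$ be the contribution of the $e_j$ to (9) at $u,v$, and let $\tau_1,\tau_2,\tau_3$ denote the values of $t$ on the three added hyperedges. The conditions for the pairs $u,v$ and $u',v$ are
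$$F+\tau_1A-\tau_3B=0,\qquad\tau_2A-\tau_3B=0.$$
Any $\tau_3>|F|/B$ gives positive $\tau_1$ and $\tau_2$. These three hyperedges affect no other pairs, so (9) holds everywhere. ∎

## E Non-Lazy Random Walks

Assume that every hyperedge has at least two vertices. The non-lazy walk of [3] has $p_{u,u}=0$ and
$$p_{u,v}=\frac1{d_0(u)}\sum_{e\in E(u,v)}\frac{\omega(e)\gamma_e(v)}{\delta(e)-\gamma_e(u)}\quad(u\ne v),\qquad d_0(u)=\sum_{e\in E(u)}\omega(e).$$
For this walk, define balance and $\Delta$ using
$$r_e(v)=\gamma_e(v)\big(\delta(e)-\gamma_e(v)\big).\tag{10}$$

**Theorem E.1.** *(a) If (10) is balanced, then for every $\omega$ the non-lazy walk is equivalent to a random walk on the clique graph without loops. Otherwise the conclusion of Theorem 3.1(b) holds. The inequalities (5) hold in both cases.*

*(b) If no cycle of the incidence graph passes through a hyperedge of size at least three, then the non-lazy walk is reversible for all $(\omega,\gamma)$. Otherwise it is irreversible for almost all $(\omega,\gamma)$.*

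Weights equal to $1$ give $r_e(v)=|e|-1$, which recovers the non-lazy theorem of [3]. Edge-independent weights are also balanced in this sense whenever $\delta(e)$ is the same for all hyperedges.

*Proof.* (a) Put $\alpha_e(u)=\delta(e)/(\delta(e)-\gamma_e(u))$, which does not depend on $\omega$. Then $p_{u,v}=M_{u,v}/d_0(u)$ for $u\neq v$, with $M$ as in (1). The ratio $\gamma_e(v)/\alpha_e(v)$ equals (10) divided by $\delta(e)$, and this factor changes neither balance nor $\Delta$.

In the balanced case, the weights $w_{u,v}=b_uM_{u,v}$ for $u\ne v$ are symmetric and have row sums $b_ud_0(u)$, so they give the required graph. The proofs of Theorem 3.1(b) and of (5) use only that the off-diagonal transition probabilities equal $M_{u,v}$ divided by a positive function of $u$. They therefore apply with $d_0$ in place of $d$.

(b) Solving $r_e(v)=a_eb_v$ along a spanning tree shows that balance holds exactly when
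$$\prod_i\frac{r_{e_i}(v_i)}{r_{e_i}(v_{i-1})}=1$$
for every cycle $v_0,e_1,v_1,\dots,e_k,v_k=v_0$ of the incidence graph. For $e=\{u,v\}$, we have $r_e(u)=r_e(v)=\gamma_e(u)\gamma_e(v)$. This proves the first claim.

Now suppose that a cycle passes through $u,e,v$ with $|e|\ge3$. Set $\gamma_e(v)=2$, and set all other vertex weights to $1$. The product around this cycle is $2(|e|-1)/|e|\ne1$. By (a), some $(\omega,\gamma)$ violates one of Kolmogorov's identities. The difference of the two sides of that identity is then a nonzero rational function of $(\omega,\gamma)$, and its zero set has measure zero. ∎
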